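# A Coloring Law for the Filter Poles of the Matrix Filtered Transformation

Claude

*Autonomous unpublished manuscript*

*Abstract*— The matrix filtered transformation estimates $q$ parameters with $q$ first-order filters, and it converges when the determinant of the filter outputs is not square integrable. This paper asks which families of pole sets can fulfill this condition for one regressor. The regressor is assumed bounded, and the common rate factor of the filters is bounded above and away from zero. It is shown that every successful set extends to a coloring of all positive poles with $q$ colors, in which every set with one pole of each color is successful. On any finite or countable collection of poles, this is the only restriction. For $q=2$ the possible families are also characterized on the whole half-line. If a filtered regressor is persistently exciting, the failing sets have Hausdorff dimension at most $q-2$, and this bound is attained. Without such excitation, examples show that $q-1$ poles may have to be tuned exactly, and that a nonlinear output feedback may succeed on a trajectory where every linear one fails.

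## I. INTRODUCTION

The *non-square-integrability* condition gives parameter convergence without *persistency of excitation* (PE). It was introduced for *dynamic regressor extension and mixing* (DREM) in [1]. Tavan, Sabahi and Hoseinzadeh [2] brought it to adaptive observers through a dynamic matrix $M$, generated by a filter bank of Lion's type [3] with a gain $B$ and an output feedback $k(y)$. They ask how to obtain $\det M\notin\mathcal L_2$ for a given regressor, and they observe that the eigenvalues of $B$ must be distinct. A similar question appears in [1], together with a filter that destroys the excitation of a PE regressor. Sums of sinusoids are treated in [4], and a different, time-varying extension is shown to preserve PE in [5]. The closest result is due to Yi and Ortega [6]. They prove that $q+1$ filters with almost any complex poles preserve PE, for smooth regressors with bounded derivatives that satisfy a uniform rank condition. They point out that no guarantee was available for $q$ filters.

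These works examine one tuning at a time, or a generic one. In this paper different tunings are compared: *if some gains fail for a regressor, which other gains must fail too?* The main contribution is an exact combinatorial answer for bounded regressors, on any finite or countable collection of poles. Moreover, for PE filtered regressors, exactly $q$ real poles are shown to suffice outside a set of codimension two, with no smoothness assumption. The conclusion in this case is $\det M\notin\mathcal L_2$, which is weaker than the PE conclusion of [6]. Analytical examples complete the paper.

## II. PROBLEM STATEMENT AND PRELIMINARY

The systems studied in [2] are

$$\dot y=f(y,t)x+g_0(y,t),\tag{1}$$

$$\dot x=g_1(y,t)+\varphi^\top(y,t)\theta,\tag{2}$$

with measured $y\in\mathbb R$, unmeasured $x\in\mathbb R$ and unknown $\theta\in\mathbb R^q$. Throughout, $q\ge2$. Write the output feedback as $k(y)=ak_0(y)$, with a slope $a>0$ and a fixed shape $k_0$. Along a trajectory, the dynamic matrix of [2] obeys

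$$\dot M^\top=-a\rho(t)(I_q+B)M^\top+\iota\varphi^\top(t),\qquad \rho=|f|\,k_0'(y),\tag{3}$$

where $B=B^\top>0$, $\iota=\mathrm{col}(1,\dots,1)$, and $\varphi(t)$ abbreviates $\varphi(y(t),t)$.

*Assumption 1:* The trajectory exists on $\mathbb R_+$ and does not depend on the estimator gains. The signals $\varphi$ and $\rho$ are measurable, $\varphi$ is bounded, and $0<\rho_-\le\rho(t)\le\rho_+<\infty$.

For a *pole* $\lambda>0$ and a *pole set* $S$, that is, a set of $q$ distinct poles, define

$$\dot\mu_\lambda=-\lambda\rho\mu_\lambda+\varphi,\quad\mu_\lambda(0)=0,\qquad D_S=\det[\mu_\lambda]_S.\tag{4}$$

Here $[v_\lambda]_S$ is the matrix with columns $v_\lambda$, $\lambda\in S$, in increasing order. Let $U_1,\dots,U_q$ be orthonormal eigenvectors of $B$ with eigenvalues $b_i$, and put $\lambda_i=a(1+b_i)$. By (3), $MU_i-(\iota^\top U_i)\mu_{\lambda_i}$ decays exponentially. All these signals are bounded, so

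$$\det M=\pm\Big(\prod_{i=1}^q\iota^\top U_i\Big)\det[\mu_{\lambda_1},\dots,\mu_{\lambda_q}]+\epsilon_t,\tag{5}$$

with $\epsilon_t$ exponentially decaying. Hence $\det M\notin\mathcal L_2$ if and only if no $\iota^\top U_i$ vanishes, the $\lambda_i$ form a pole set $S$, and $D_S\notin\mathcal L_2$. The value $M(0)$ plays no role, and every pole set arises from some $a$ and some diagonal $B$.

Call $S$ *good* if $D_S\notin\mathcal L_2$, and *bad* otherwise. Goodness is the sufficient condition for parameter convergence in [2, Proposition 2]. For DREM with the same filters, the errors obey $\dot{\tilde\theta}_i=-\gamma_iD_S^2\tilde\theta_i$ with $\gamma_i>0$, so there it is necessary and sufficient [1]. The objective is to determine which families can be the family of good sets.

A *coloring* of a set $P$ of poles is any map $c:P\to\{1,\dots,q\}$. A pole set is *rainbow* if it receives all $q$ colors. The rainbow subsets of $P$ form the *rainbow family* of $c$. A family $\mathcal F$ of pole sets *blocks* $S$ if every coloring of $\mathbb R_{>0}$ that makes $S$ rainbow also makes some member of $\mathcal F$ rainbow.

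## III. POLE SELECTION

In this section, a restriction on the good sets is first derived. It is then shown to be the only one on countable collections of poles. Finally, the PE case is treated.

### A. Restriction via Coloring

The minors of a matrix without zero columns obey a simple coloring rule. The vectors $\mu_\lambda(t)$ can vanish, so that rule fails at individual times. The next proposition recovers it after integration, using the fact that all filters receive the same input.

*Proposition 1:* Let Assumption 1 hold, and let a finite family $\mathcal F$ block $S$. There is a constant $C$, depending only on $S$, $\mathcal F$ and $\rho_\pm$, such that

$$\|D_S\|_{\mathcal L_2[0,t_1]}\le C\sum_{J\in\mathcal F}\|D_J\|_{\mathcal L_2[0,t_1]}\quad\text{for all }t_1>0.\tag{6}$$

Consequently, for every good set $S$ there is a coloring of $\mathbb R_{>0}$ under which $S$ is rainbow and every rainbow set is good.

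*Proof 1:* Let $P$ be the union of $S$ and the members of $\mathcal F$, and let $N=|P|$.

*Step 1: nonzero vectors.* Let $v_\lambda\in\mathbb R^q$, $\lambda\in P$, be nonzero vectors with $\det[v_\lambda]_S\ne0$. Let $X_i$ be the span of the first $i$ columns of $[v_\lambda]_S$, with $X_0=\{0\}$. Give $\lambda$ the color $i$ if $v_\lambda\in X_i\setminus X_{i-1}$. This is the usual coloring by a flag from matroid theory. The set $S$ is rainbow, hence so is some $J\in\mathcal F$. The vectors of a rainbow set are independent, so $\det[v_\lambda]_J\neq0$.

By compactness, for each $\varepsilon>0$ there is $\kappa_0(\varepsilon)>0$ such that, for unit vectors $v_\lambda$,

$$|\det[v_\lambda]_S|\ge\varepsilon\ \Longrightarrow\ \max_{J\in\mathcal F}|\det[v_\lambda]_J|\ge\kappa_0(\varepsilon).\tag{7}$$

*Step 2: common translations.* Fix $R\ge1$. Consider vectors $p_\lambda$ and numbers $n_\lambda$ with

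$$1\le n_\lambda\le2\max(1,|p_\lambda|)\ \ (\lambda\in P),\qquad |p_\lambda|\le R\ \ (\lambda\in S),\qquad|\det[p_\lambda]_S|\ge\tfrac12,\tag{8}$$

and define

$$F(\xi)=\max_{J\in\mathcal F}\frac{|\det[p_\lambda+\xi]_J|}{\prod_{\lambda\in J}n_\lambda}.$$

We claim that there is $\kappa>0$, depending only on $R$, $S$ and $\mathcal F$, such that

$$F(0)\le\kappa\ \Longrightarrow\ \kappa|\xi|\le F(\xi)+F(0)\quad\text{for all }\xi\in\mathbb R^q.\tag{9}$$

Choose $r\in(0,1]$, depending only on $q$ and $R$, such that $|\det[p_\lambda+\xi]_S|\ge1/4$ for $|\xi|\le r$. Put $d=r/(2N)$ and fix a unit vector $\omega$. Each point $-p_\lambda$ is at distance less than $d$ from at most one of the $N+1$ points $jr\omega/N$, $0\le j\le N$. So one of these points, say $\xi_*$, satisfies $|p_\lambda+\xi_*|\ge d$ for all $\lambda\in P$. Then

$$n_\lambda\le2(1+|p_\lambda+\xi_*|)\le(4/d)|p_\lambda+\xi_*|.$$

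Applying (7) to the normalized vectors $p_\lambda+\xi_*$ gives

$$F(\xi_*)\ge(d/4)^q\,\kappa_0\big(\tfrac14(R+1)^{-q}\big)=:2\kappa.$$

Each $\det[p_\lambda+\xi]_J$ is affine in $\xi$, as is seen by subtracting its first column from the others. Replacing the determinants in $F$ by their linear parts gives a seminorm $\ell$ with $|F-\ell|\le F(0)$. If $F(0)\le\kappa$, then $\ell(\omega)\ge\ell(\xi_*)\ge\kappa$. Since $\omega$ is arbitrary, (9) follows.

*Step 3: a local inequality.* For $t<0$, extend $\varphi$ and $\mu_\lambda$ by zero and $\rho$ by $\rho_-$. Put

$$\Delta=\max_{J\in\mathcal F}|D_J|,\qquad\sigma=\rho_-\sum_{\lambda\in S}\lambda,\qquad\bar\lambda=\rho_+\max P.$$

Choose $T>0$ with $\int_0^Te^{\sigma s}ds\ge4T$. We show that, for a sufficiently small $\eta>0$ and all $t$,

$$|D_S(t)|\le\frac1\eta\Big(\Delta(t)+\int_{t-T}^t\Delta\Big)+\frac1{2T}\int_{t-T}^t|D_S|.\tag{10}$$

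All constants below depend only on $S$, $\mathcal F$ and $\rho_\pm$.

Fix $t$ with $D_S(t)\ne0$. Multiplying $\varphi$ by a constant invertible matrix multiplies all determinants by the same number, so we may assume $[\mu_\lambda(t)]_S=I_q$. We may also assume $\Delta(t)+\int_{t-T}^t\Delta\le\eta$, since otherwise (10) holds. For $0\le s\le T$, define

$$\xi(s)=-\int_{t-s}^t\varphi,\qquad p_\lambda(s)=\mu_\lambda(t-s)-\xi(s),\qquad m(s)=\int_0^s|\xi|.$$

By (4), $p_\lambda'=\lambda\rho(t-s)(p_\lambda+\xi)$. Therefore

$$p_\lambda(s)=E_\lambda(s)\big(\mu_\lambda(t)+r_\lambda(s)\big),\qquad|r_\lambda(s)|\le\bar\lambda m(s),\tag{11}$$

where $E_\lambda(s)=\exp(\lambda\int_{t-s}^t\rho)\in[1,e^{\bar\lambda T}]$.

Take $n_\lambda=\max(1,|\mu_\lambda(t)|)$ and $R=2e^{\bar\lambda T}$, and let $F_s$ be the function of Step 2 for the vectors $p_\lambda(s)$. By (11), there is $m_0>0$ such that (8) holds whenever $m(s)\le m_0$. The vectors $\mu_\lambda(t)/n_\lambda$ have norm at most one. For such $s$, multilinearity and $n_\lambda\ge1$ therefore give

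$$F_s(0)\le C_1(\eta+m(s)),\qquad F_s(\xi(s))\le\Delta(t-s).$$

Decrease $m_0$ so that $2C_1m_0\le\kappa$, and take $\eta\le m_0$. As long as $m(s)\le m_0$, (9) yields

$$\kappa\,m'(s)\le\Delta(t-s)+C_1(\eta+m(s)).$$

Gronwall's inequality gives $m(s)\le C_2\eta$, with $C_2=\kappa^{-1}(1+C_1T)e^{C_1T/\kappa}$. If $C_2\eta<m_0$, this bound holds on all of $[0,T]$ by continuity.

Now $D_S(t-s)=\det[p_\lambda(s)+\xi(s)]_S$ is affine in $\xi(s)$, so (11) implies

$$|D_S(t-s)|\ge e^{\sigma s}-C_3\big(m(s)+|\xi(s)|\big).$$

Integration gives $\int_{t-T}^t|D_S|\ge4T-C_3(T+1)C_2\eta$, which is at least $2T$ for small $\eta$. Since $D_S(t)=1$, this proves (10).

*Step 4: conclusion.* Taking norms in $\mathcal L_2[0,t_1]$ in (10) and using Young's inequality gives

$$\|D_S\|\le\eta^{-1}(1+T)\|\Delta\|+\tfrac12\|D_S\|,$$

and (6) follows.

If $S$ is good, (6) shows that no finite family of bad sets blocks $S$. The usual de Bruijn–Erdős compactness argument now applies. The colorings of $\mathbb R_{>0}$ that make $S$ rainbow form a compact space in the product topology. For each bad $J$, those that do not make $J$ rainbow form a closed subset. These subsets have the finite intersection property, so they have a common element. ∎

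*Remark 1:* One pole can always be prescribed at will. If $S$ is good and $\nu\notin S$, then replacing by $\nu$ the element of $S$ with the same color gives a good set. For $q=2$, it follows that "$\lambda=\nu$ or $\{\lambda,\nu\}$ is bad" is an equivalence relation.

### B. Realization via Pulse Trains

For a continuous map $\psi:\mathbb R_{>0}\to\mathbb R^{q-1}$ and a pole set $J$, put

$$V_\psi(J)=\det[\mathrm{col}(\psi(\lambda),1)]_J.\tag{12}$$

Two output feedbacks are treated together, as Section IV needs both. Fix a smooth $k_*$ with $1\le k_*'\le2$, such that $k_*'(y)=1$ for $y\le-1/2$ and $k_*'(y)=2$ for $y\ge1/2$. Let $\rho_1\equiv1$ and $\rho_2(t)=k_*'(\sin t)$. Write $D_J^{(j)}$ for the determinant (4) with $\rho=\rho_j$.

*Proposition 2:* Let $\psi_{j,n}:\mathbb R_{>0}\to\mathbb R^{q-1}$, $j=1,2$, $n\ge1$, be continuous. There is a smooth regressor $\varphi(t)$, tending to zero with all its derivatives, such that for $j=1,2$ and every pole set $J$,

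$$D_J^{(j)}\notin\mathcal L_2\iff\sum_{n}V_{\psi_{j,n}}(J)^2=\infty.\tag{13}$$

*Proof 2:* Let $\mathcal E_j(v,J)=\int_0^\infty(D_J^{(j)})^2$ be the energy produced by a regressor $v$. In Steps 1–3, $K\subset\mathbb R_{>0}$ is a fixed compact interval, and all limits are uniform in $J\subset K$ and $j$.

*Step 1: loading the filters.* Put $\tau_j(s)=\int_s^{2\pi}\rho_j$. For scalar $v\in C_c^\infty(0,2\pi)$, the filter states at time $2\pi$ are

$$\lambda\mapsto\int_0^{2\pi}e^{-\lambda\tau_j(s)}v(s)\,ds,\qquad j=1,2.$$

These pairs of functions are dense in $C(K)^2$. Otherwise, the Hahn–Banach theorem gives two finite signed measures on $K$, not both zero, whose Laplace transforms satisfy

$$G_1(\tau_1(s))+G_2(\tau_2(s))=0,\qquad0<s<2\pi.$$

The $G_j$ are entire, and $\rho_2$ equals $1$ on one interval and $2$ on another. Hence $G_1(z)=-G_2(z+c_1)=-G_2(2z+c_2)$ for all $z$ and some constants $c_1,c_2$. Thus $G_2$ is invariant under an affine contraction, so it is constant. It tends to zero at $+\infty$, so $G_1=G_2=0$. Both measures then vanish, a contradiction.

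*Step 2: one pulse.* Given continuous $\psi_1,\psi_2$, we construct a smooth compactly supported $v$ with $\mathcal E_j(v,J)$ arbitrarily close to $V_{\psi_j}(J)^2$.

Choose the first $q-1$ components of $v$ by Step 1. The first $q-1$ entries of $\mu_\lambda(2\pi)$ then form a vector $\tilde\psi_j(\lambda)$ as close to $\psi_j(\lambda)$ as desired. Let the last component be $\dot h_\varepsilon$, where

$$h_\varepsilon(t)=\varepsilon^{-1/2}h\big((t-2\pi)/\varepsilon\big),\qquad h\in C_c^\infty(0,1),\quad\|h\|_2=1.$$

The last entry of $\mu_\lambda$ is $h_\varepsilon+w_\lambda$, where $\dot w_\lambda=-\lambda\rho_j(w_\lambda+h_\varepsilon)$ and $w_\lambda(0)=0$. Thus $\|w_\lambda\|_2\le C\|h_\varepsilon\|_1=O(\sqrt\varepsilon)$. The other entries are bounded independently of $\varepsilon$, and equal $\tilde\psi_j(\lambda)+O(\varepsilon)$ on the support of $h_\varepsilon$. Linearity in the last row gives

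$$\|D_J^{(j)}-h_\varepsilon V_{\tilde\psi_j}(J)\|_2\to0\quad\text{as }\varepsilon\to0,$$

as required.

*Step 3: adding pulses.* Let $v,w$ be smooth and compactly supported in $\mathbb R_{>0}$. As $L\to\infty$ through multiples of $2\pi$,

$$\mathcal E_j(v+w(\cdot-L),J)\to\mathcal E_j(v,J)+\mathcal E_j(w,J).\tag{14}$$

Indeed, the determinant is that of $v$ up to time $L$. Afterwards it differs from that of $w(\cdot-L)$ by at most $Ce^{-t\min K}$.

Also $\mathcal E_j(v/l,J)=l^{-2q}\mathcal E_j(v,J)$. So, for any integer $l\ge1$, a pulse $v$ can be replaced by $l^{2q}$ widely separated copies of $v/l$, with an arbitrarily small change of energy.

*Step 4: the train.* Let $K_n=[1/(n+1),n+1]$. Steps 2 and 3 give smooth $v_n$, compactly supported in $\mathbb R_{>0}$, whose derivatives of orders $0,\dots,n$ are bounded by $1/n$, and such that

$$|\mathcal E_j(v_n,J)-V_{\psi_{j,n}}(J)^2|\le2^{-n},\qquad J\subset K_n.$$

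Put $\varphi_0=0$ and $\varphi_n=\varphi_{n-1}+v_n(\cdot-L_n)$. Here $L_n$ is a strictly increasing sequence of multiples of $2\pi$, with $L_n$ beyond the support of $\varphi_{n-1}$. Choose $L_n$ so large that, for $J\subset K_n$, the error in (14) is at most $2^{-n}$ and the energy of $\varphi_{n-1}$ after time $L_n$ is at most $1$.

Let $\varphi=\lim\varphi_n$. Since $\varphi=\varphi_n$ on $[0,L_{n+1}]$, each fixed $J$ satisfies

$$\int_0^{L_{n+1}}(D_J^{(j)})^2=\sum_{i\le n}V_{\psi_{j,i}}(J)^2+O(1)\quad\text{as }n\to\infty.$$

This proves (13). ∎

The characterization now follows. A family of pole sets in $P$ is said to *occur* on $P$ if it is exactly the family of good subsets of $P$, for some system, trajectory and $k_0$ satisfying Assumption 1.

*Proposition 3:*

(i) Let $P\subset\mathbb R_{>0}$ be finite or countable. A family $\mathcal G$ occurs on $P$ if and only if it is a union, possibly empty, of rainbow families of colorings of $P$.

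(ii) Let $q=2$. A family $\mathcal G$ occurs on $\mathbb R_{>0}$ if and only if there are continuous real functions $\psi_n$ such that

$$\mathcal G=\Big\{\{\lambda,\nu\}:\sum_n\big(\psi_n(\lambda)-\psi_n(\nu)\big)^2=\infty\Big\}.\tag{15}$$

In both cases, the family can be realized with $f=1$, $k_0(y)=y$ and a smooth bounded regressor that depends only on time.

*Proof 3:* (i) Necessity is given by Proposition 1. The empty family is realized by $\varphi=0$. A nonempty $\mathcal G$ of the stated form is countable, so it is a union of at most countably many rainbow families. List their colorings as $c_1,c_2,\dots$, repeating each infinitely often.

Let $z_1,\dots,z_{q-1}$ be the standard basis of $\mathbb R^{q-1}$, and let $z_q=0$. Enumerate $P$, and choose a continuous $\psi_n$ with $\psi_n(\lambda)=z_{c_n(\lambda)}$ on its first $n$ elements, or on all of $P$ if $|P|<n$. For fixed $J\subset P$ and large $n$, $V_{\psi_n}(J)^2$ equals $1$ if $J$ is rainbow for $c_n$, and $0$ otherwise. Proposition 2 with $\psi_{1,n}=\psi_n$ realizes $\mathcal G$.

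(ii) Sufficiency is given by Proposition 2. For necessity, put $A_\lambda=\det[\mu_\lambda,\varphi]$, $D=\det[\mu_\lambda,\mu_\nu]$ and $\varrho=(\lambda+\nu)\rho$. By (4),

$$\dot D=-\varrho D+A_\lambda-A_\nu.\tag{16}$$

Define $\dot H_\lambda=-H_\lambda+A_\lambda$, $H_\lambda(0)=0$, and put $H=H_\lambda-H_\nu$. The difference $e=D-H$ satisfies

$$\dot e=-\varrho e+(1-\varrho)H=-e+(1-\varrho)D.$$

Both forms are exponentially stable in $e$, with bounded coefficients. Hence $D\in\mathcal L_2$ if and only if $H\in\mathcal L_2$.

Let $\{\chi_n\}$ be the union of orthonormal bases of the spaces $\mathcal L_2[i,i+1]$, $i=0,1,\dots$. The functions $\psi_n(\lambda)=\int H_\lambda\chi_n$ are continuous. Parseval's identity on each interval gives $\int_0^\infty H^2=\sum_n(\psi_n(\lambda)-\psi_n(\nu))^2$, which is (15). ∎

*Remark 2:* Let $\mathcal F$ be finite. By Propositions 1 and 3, failure of all members of $\mathcal F$ forces failure of $S$, for every trajectory satisfying Assumption 1, if and only if $\mathcal F$ blocks $S$. The numerical values of the poles are irrelevant. Only the pattern in which the sets share poles matters.

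### C. Persistently Exciting Regressors

Suppose now that there are $\lambda_0,T,\varepsilon>0$ and times $t_n\to\infty$ with

$$\int_{t_n}^{t_n+T}\mu_{\lambda_0}\mu_{\lambda_0}^\top\ge\varepsilon I_q.\tag{17}$$

This holds, in particular, if one filtered regressor is PE.

*Proposition 4:* Let Assumption 1 and (17) hold. The bad sets, viewed as points of $\mathbb R^q$, form a set of Hausdorff dimension at most $q-2$. For $q=2$ there are at most countably many. For the given trajectory and almost every positive diagonal $B$, one has $\det M\notin\mathcal L_2$ for *every* slope $a>0$. The dimension $q-2$ is attained by a smooth periodic PE regressor.

*Proof 4:* The change of time $\tau=\int_0^t\rho$ replaces $\varphi$ by $\varphi/\rho$. It preserves goodness, and it preserves (17) with other constants. So assume $\rho\equiv1$.

*Step 1: a limit regressor.* Extend $\varphi$ by zero to $t<0$. Along a subsequence, $\varphi(t_n+\cdot)$ converges weak-* in $\mathcal L_\infty(\mathbb R)$ to some $u$. For every $\lambda$ and $t$,

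$$\mu_\lambda(t_n+t)\to\bar\mu_\lambda(t)=\int_{-\infty}^te^{-\lambda(t-s)}u(s)\,ds.\tag{18}$$

By bounded convergence and continuity, every bad $J$ satisfies $\det[\bar\mu_\lambda]_J\equiv0$.

Let $\Omega$ be the set of $t$ for which $\int_{-\infty}^te^suu^\top ds$ is positive definite. By (17) and (18), $T\in\Omega$. Thus $\Omega=(t_*,\infty)$ with $t_*\ge-\infty$. The function $u$ is not a.e. zero on $\Omega$, because the integral is singular at $t_*$. Let $Z\ne\emptyset$ be the essential support of $u$ in $\Omega$.

*Step 2: a constant annihilator.* We claim that for every bad $J$ there are a unit vector $\alpha$ and a compact interval $\mathcal I\subset\Omega$ with rational end points, on which $u$ is not a.e. zero, such that

$$\alpha^\top u=0\ \text{ a.e. on }\mathcal I,\qquad\alpha^\top\bar\mu_\lambda=0\ \text{ on }\mathcal I\ \ (\lambda\in J).\tag{19}$$

This is a version, adapted to the support of $u$, of the classical facts on vanishing Wronskians [7].

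The Lipschitz matrix $W=[\bar\mu_\lambda]_J$ satisfies $\dot W=-W\Lambda+u\iota^\top$, where $\Lambda$ is the diagonal matrix of the poles in $J$. Its rank is constant on every closed interval where $u=0$ a.e. Each point of $\Omega\setminus Z$ is joined to $Z$ by such an interval. So the maximal rank $r$ of $W$ on $\Omega$ is attained at some $t_0\in Z$, and $1\le r\le q-1$.

Choose $\mathcal I$ with $t_0$ in its interior so that a fixed $r\times r$ minor of $W$ does not vanish on $\mathcal I$. By Cramer's rule, the right kernel of $W$ has a Lipschitz basis matrix $Q(t)$ on $\mathcal I$. A left kernel vector is uniquely determined by its $q-r$ entries outside the rows of the minor. Fix these entries as constants, not all zero, to obtain a Lipschitz left kernel vector $\alpha(t)$.

Differentiating $WQ=0$ gives, a.e.,

$$W(\dot Q-\Lambda Q)+u\iota^\top Q=0.\tag{20}$$

Let $Y=\{t\in\mathcal I:\alpha^\top u\ne0\}$. Multiplying (20) by $\alpha^\top$ shows that $\iota^\top Q=0$ a.e. on $Y$. Then (20) gives $\dot Q-\Lambda Q=QX$ a.e. on $Y$, for some matrix $X(t)$.

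A Lipschitz function has zero derivative a.e. on its zero set. So, if $\iota^\top\Lambda^iQ=0$ a.e. on $Y$, then

$$\iota^\top\Lambda^{i+1}Q=\iota^\top\Lambda^i\dot Q-\iota^\top\Lambda^iQX=0\quad\text{a.e. on }Y.$$

The rows $\iota^\top\Lambda^i$, $0\le i<q$, form an invertible Vandermonde matrix, and $Q\ne0$. Hence $Y$ is a null set.

Differentiating $\alpha^\top W=0$ now gives $\dot\alpha^\top W=0$ a.e. The prescribed entries of $\dot\alpha$ are zero, so $\dot\alpha=0$. Normalizing $\alpha$ proves (19).

*Step 3: counting dimensions.* The argument is in the spirit of Coron's lemma [8], which also underlies [6]. Fix one of the countably many intervals $\mathcal I$, with left end point $t_{\mathcal I}$. The unit vectors that annihilate $u$ a.e. on $\mathcal I$ form a sphere $\Sigma$. Its dimension is at most $q-2$, since $u$ is not a.e. zero there.

The function $g(\lambda,\alpha)=\alpha^\top\bar\mu_\lambda(t_{\mathcal I})$ is analytic on $\mathbb R_{>0}\times\Sigma$. Since $t_{\mathcal I}\in\Omega$, uniqueness of the Laplace transform shows that $g(\cdot,\alpha)\not\equiv0$ for each $\alpha$. At every zero of $g$ there is therefore an $i\ge0$ with $\partial_\lambda^ig=0$ and $\partial_\lambda^{i+1}g\ne0$. By the implicit function theorem, the zeros are covered by countably many graphs $\lambda=\phi_l(\alpha)$, with $\phi_l$ smooth on an open subset of $\Sigma$.

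By (19), every bad set, in any order, has the form $(\phi_{l_1}(\alpha),\dots,\phi_{l_q}(\alpha))$ for some $\mathcal I$. The bad sets thus lie in countably many smooth images of manifolds of dimension at most $q-2$. Their positive multiples lie in countably many smooth images of manifolds of dimension at most $q-1$, which form a null set. If $(1+b_1,\dots,1+b_q)$ has distinct entries and avoids this null set, then (5) shows that every slope succeeds.

*Step 4: sharpness.* Fix poles $\nu_1\ne\nu_2$ and a nonzero $h\in C_c^\infty(0,1)$. On $[i,i+1]$, let $w(t)$ be $h(t-i)$ times a coordinate vector, the coordinates being used cyclically. Put

$$\varphi=\ddot w+(\nu_1+\nu_2)\dot w+\nu_1\nu_2w.$$

Then $\mu_{\nu_1}=\dot w+\nu_2w$ and $\mu_{\nu_2}=\dot w+\nu_1w$. These two signals and $\varphi$ are smooth, periodic and PE. However, $\mu_{\nu_1}$ and $\mu_{\nu_2}$ are parallel at all times. Every pole set containing $\nu_1$ and $\nu_2$ is therefore bad, and such sets form a family of dimension $q-2$. ∎

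### D. Discussion

Since the regressor is rarely known in advance, a designer may run a bank $P$ of $N$ filters and form several determinants from it. Call a family $\mathcal F$ of pole sets in $P$ a *complete menu* if, under Assumption 1, it contains a good set whenever $P$ does.

*Remark 3:* By Proposition 3(i), $\mathcal F$ is a complete menu if and only if every coloring of $P$ that uses all $q$ colors makes some member of $\mathcal F$ rainbow. Finding the smallest such family is Sterboul's problem in hypergraph theory [9]. For $q=2$, the complete menus are the connected graphs on $P$. For $q=3$, the minimum size is $\lceil N(N-2)/3\rceil$ by [10], out of $\binom N3$ determinants.

*Remark 4:* Zhuk [11] proved that it is NP-complete to decide whether a family of triples has a surjective three-coloring with no rainbow member. Hence, for $q=3$, recognizing complete menus is coNP-complete.

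*Remark 5:* For $q\ge3$ and the whole half-line of poles, Proposition 1 gives a necessary condition and Proposition 2 gives a class of examples. A full characterization in that case is not obtained here. Also, a bad set violates the sufficient condition of [2], which does not by itself exclude convergence of that observer.

## IV. EXAMPLES

### A. Five Filters for Three Parameters

Label five distinct poles by the integers modulo $5$, and let $\mathcal F$ consist of the five triples $\{i-1,i,i+1\}$. In a coloring that uses all three colors, some color occurs only once, say at $0$. If the three triples of $\mathcal F$ containing $0$ are not rainbow, then the other four poles have one common color, a contradiction. So $\mathcal F$ is a complete menu. Under Assumption 1, if these five determinants are square integrable, then so are all ten.

### B. Exact Tuning

Fix distinct poles $\nu_1,\dots,\nu_{q-1}$. In Proposition 2, let the $i$-th component of $\psi_{1,n}(\lambda)$ be $\max(0,1-n|\lambda-\nu_i|)$. For fixed $J$ and large $n$, $V_{\psi_{1,n}}(J)^2$ equals $1$ if $J$ contains all the $\nu_i$, and $0$ otherwise.

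With $\rho\equiv1$, the good sets of the resulting regressor are exactly those containing $\nu_1,\dots,\nu_{q-1}$. The condition can be fulfilled, yet poles drawn from any probability density fail almost surely. Thus the hypothesis (17) in Proposition 4 cannot be replaced by the existence of a good set.

### C. Nonlinear Output Feedback

Remark 8 of [2] suggests that the output feedback can help to actuate $M$. Take $f=1$, $g_0=0$, $g_1=-y$, $\theta=0$ and the trajectory $y=\sin t$. Then $k_0(y)=y$ gives $\rho_1$, and $k_0=k_*$ gives $\rho_2$.

Apply Proposition 2 with $\psi_{1,n}=0$ and $\psi_{2,n}(\lambda)=\mathrm{col}(\lambda,\dots,\lambda^{q-1})$. The first choice makes (12) zero, and the second makes it a nonzero Vandermonde determinant. On this trajectory, every linear feedback gives $\det M\in\mathcal L_2$, for all $a$, $B$ and $M(0)$. The feedback $ak_*$ gives $\det M\notin\mathcal L_2$ for every $a>0$ and every positive diagonal $B$ with distinct entries.

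## V. CONCLUSION

For bounded regressors and a rate factor bounded above and away from zero, the pole sets that fulfill the non-square-integrability condition obey a coloring law. This law is the only restriction on finite or countable collections of poles, and it identifies the design of complete menus with a known hypergraph problem. If a filtered regressor is PE, the failing sets have dimension at most $q-2$, which is sharp. The characterization on the whole half-line is given for two parameters and remains open for three or more.
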